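# Optimal Symmetry of Cardinality-Based Submodular Base Polytopes of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many extreme points must be averaged to obtain a face center of a submodular base polytope. Saha (2020) uses two permutations per block of a face for the permutahedron, and up to $n$ for a general cardinality-based function $f(S)=g(|S|)$. We show that when $g$ is a polynomial of degree at most $D$, a number independent of $n$ suffices. For all $n$ and $D\ge2$, the worst case is $\min\{n,\operatorname{lcm}(1,\dots,D)\}$ up to absolute constant factors. For all sufficiently large $D$ and all $n\ge\operatorname{lcm}(1,\dots,D)$, it is exactly $\operatorname{lcm}(1,\dots,D)$. With unequal coefficients, $D^{O(\log D)}$ extreme points suffice and $\Omega(\min\{n,D^2\})$ can be necessary. Finally, for a fixed and suitably normalized integer-valued $g$, every integer point at a fixed relative depth in the polytope is an average of boundedly many extreme points, for all large $n$. Our results bound the size of decompositions; we make no claim on running time.

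## 1. Introduction

Many algorithms for online learning over combinatorial decision spaces maintain a point of a polytope and play a random extreme point with that mean. For generalized submodular base polytopes (GSBPs), Saha (2020) finds such a distribution in two steps. The point is first written in terms of face centers. Each face center is then written, block by block, as an average over a small family of permutations. A GSBP is called *$c$-symmetric* if a block of size $m$ needs only $O(m^c)$ permutations.

Saha gives two such families. *Reflexive symmetry* uses a permutation and its reversal, so $c=0$. It covers the permutahedron, where $f(S)$ is quadratic in $|S|$. *Circular symmetry* uses all cyclic shifts, so $c=1$. It covers every function of $|S|$. Thus the bound jumps from $2$ to $n$ when a quadratic is replaced by a cubic.

**Related Works.** Carathéodory's theorem gives $n$ extreme points for any point of a base polytope. Quadratic-time decompositions are known for cardinality-based functions (Suehiro et al., 2012) and the single machine scheduling polytope (Hoeksma et al., 2014). Approximate Carathéodory theorems reduce the support at the price of an error (Mirrokni et al., 2017).

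The families we need consist of permutations whose power sums agree in every position. For first powers these are Kotzig arrays: $k\ge2$ such permutations of $m$ symbols exist exactly when $k(m-1)$ is even (see Marr and Wallis, 2013). For higher powers they are the complete-block case of trend-free designs (Bradley and Yeh, 1980). Digit constructions of the kind used for multimagic squares (Derksen et al., 2007) give size polylogarithmic in $m$ when $m$ is a power of two. Prouhet-type partitions (Boyd, 1997; Bolker et al., 2016) and the circle method for multimagic squares (Flores, 2024) treat similar equations. We know of no earlier bound independent of $m$, even for first and second powers together.

This leaves the following questions: *Is a growing family necessary beyond the quadratic case? If not, how does its size depend on the degree? When is circular symmetry optimal?*

**Contributions.** Let $f(S)=g(|S|)$ with $\deg g\le D$, and put $L_D=\operatorname{lcm}(1,\dots,D)$.

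1. **An existence theorem (Sec. 4):** For $D\ge4$ and $k$ above a threshold $2^DD^{O(\log D)}$, there are $k$ permutations of $m$ symbols with equal power sums below degree $D$ if and only if $\gcd(m,L_D)$ divides $k$ (Thm. 6). The base $2$ in the threshold is optimal (Prop. 11).

2. **Optimal symmetry (Sec. 5.1):** For fixed $D$, these polytopes are $0$-symmetric. The worst-case family size is $\Theta(\min\{n,L_D\})$, and it is exactly $L_D$ for large $D$ and $n\ge L_D$ (Thm. 12).

3. **Unequal coefficients (Sec. 5.2):** Although $L_D$ is exponential in $D$, every face center is a convex combination of $D^{O(\log D)}$ extreme points. The worst case is at least $\Omega(\min\{n,D^2\})$ (Thm. 13).

4. **Beyond face centers (Sec. 5.3):** For fixed, normalized, integer-valued $g$, Carathéodory's bound drops from $n$ to a constant for integer points at a fixed relative depth (Thm. 14).

**Organization.** Sec. 2 states the problem, and Sec. 3 reduces it to permutation designs. Sec. 4 constructs the designs, and Sec. 5 gives the consequences and lower bounds. Complete proofs are in the supplement.

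## 2. Preliminaries and Problem Statement

**Notations.** Let $[n]=\{1,\dots,n\}$. For submodular $f$ with $f(\emptyset)=0$ and positive weights $\mathbf w$, the GSBP $B(f,\mathbf w)$ consists of the $\mathbf x\in\mathbb R^n$ with $\sum_{i\in S}w_ix_i\le f(S)$ for all $S$, with equality for $S=[n]$. We take $\mathbf w=\mathbf 1$ except in Remark 2.

A permutation $\sigma$ places item $i$ in position $\sigma(i)$ and determines an extreme point $\mathbf e^\sigma$. An ordered partition $P=(S_1,S_2,\dots)$ of $[n]$ determines a face. Its *center* $\mathbf c^P$ is the average of $\mathbf e^\sigma$ over all $\sigma$ that list the blocks in order.

**Definition 1 (Polynomial GSBP)** *For $D\ge2$, the class $\mathcal P(n,D)$ consists of the polytopes $B(f,\mathbf 1)$ with $f(S)=g(|S|)$, where $g$ is a real polynomial of degree at most $D$, $g(0)=0$, and $a(t)=g(t+1)-g(t)$ is nonincreasing on $\{0,\dots,n-1\}$.*

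By interpolation, $\mathcal P(n,n)$ contains every cardinality-based base polytope. If a block $S$ of size $m$ is preceded by $n'$ items, then

$$e_i^\sigma=a(\sigma(i)-1),\qquad c^P_i=\frac1m\sum_{t=0}^{m-1}a(n'+t)\quad(i\in S).\tag{1}$$

**Definition 2 (Symmetry number)** *The symmetry number of a GSBP is the least $k$ with the following property. For every $P$ and every block $S$, the restriction of $\mathbf c^P$ to $S$ is the average of the restrictions of $\mathbf e^\sigma$ over a list of at most $k$ orderings of that block.*

This is the family size in Definition 18 of Saha (2020), except that we allow repetitions. Remark 1 removes them at the cost of a factor two.

### 2.1. Problem Statement

Let $U(n,D)$ be the largest symmetry number in $\mathcal P(n,D)$. Let $V(n,D)$ be the least $k$ such that every face center of every member of $\mathcal P(n,D)$ is a convex combination of at most $k$ extreme points. Circular symmetry gives $U\le n$, and Carathéodory's theorem gives $V\le n$. We ask how far these bounds can be lowered.

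### 2.2. Results Used

We use the following published results.

* **König's theorem.** A $k$-regular bipartite multigraph decomposes into $k$ perfect matchings.
* **Markov's inequality.** A real polynomial $\phi$ of degree $d$ satisfies $\max|\phi'|\le(2d^2/b)\max|\phi|$ on $[0,b]$.
* **The Steinitz lemma** (Grinberg and Sevast'yanov, 1980). In a $D$-dimensional normed space, finitely many vectors of norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $D$.
* **Effective Vinogradov mean value theorem** (Steiner, 2019, Thm. 1.2 of the arXiv version). Let $d\ge3$, $s\ge\frac52d^2+d$ and $m\ge s^{10}$. The system $\sum_{j=1}^sx_j^r=\sum_{j=1}^sy_j^r$, $1\le r\le d$, has at most $C_d\,m^{2s-d(d+1)/2}$ solutions in $[m]^{2s}$. The explicit constant satisfies $\ln C_d=d^{O(\log d)}$.

## 3. Permutation Designs

Fix $m$ and let $I=\{0,\dots,m-1\}$.

**Definition 3 (Design)** *An $(m,D)$-design of size $k$ is a list of permutations $\pi_1,\dots,\pi_k$ of $I$, with positive coefficients $\lambda_j$ summing to $1$, such that*
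$$\sum_{j=1}^k\lambda_j\,\phi(\pi_j(i))=\frac1m\sum_{t\in I}\phi(t)$$
*for every $i\in I$ and every polynomial $\phi$ of degree less than $D$. It is* uniform *if every $\lambda_j=1/k$.*

**Example 1** The $m$ cyclic shifts form a uniform design for every $D$. A permutation and its reversal form one for $D=2$. For $m=8$, the four maps given by bitwise XOR with $0,3,5,6$ form one for $D=3$.

**Lemma 4 (Designs represent face centers)** *Let $B\in\mathcal P(n,D)$ and let $S$ be a block of $P$ of size $m$. If $S$ is ordered by a random member of an $(m,D)$-design, chosen with probabilities $\lambda_j$, then $\mathbb E\,e^\sigma_i=c^P_i$ for all $i\in S$.*

We identify a vector $\nu\in\mathbb R^I$ with the polynomial $\sum_t\nu_tz^t$. A multiset is then a polynomial with nonnegative integer coefficients, and $I$ itself is $1+z+\dots+z^{m-1}$. Define the *moment vector*
$$\Gamma\nu=\Big(\sum_t\nu_t\binom tr\Big)_{r=0}^{D-1}.$$
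It lists the first $D$ Taylor coefficients of $\nu$ at $z=1$.

Put $\mu=\Gamma I/m$. A list of $k$ permutations is a uniform design exactly when every *row* $\sum_jz^{\pi_j(i)}$ has moment vector $k\mu$. In particular, $k\mu$ must be integral.

**Lemma 5 (Divisibility)** *We have $k\mu\in\mathbb Z^D$ if and only if $\gcd(m,L_D)$ divides $k$. If a prime power $q\le D$ divides $m$, then $\mu_{q-1}=\frac1m\binom mq$ has denominator exactly $q$.*

## 4. Constructing Designs of Bounded Size

Above a threshold that does not depend on $m$, divisibility is the only obstruction.

**Theorem 6 (Existence of uniform designs)** *For $D\ge4$ there is $k^*(D)=2^DD^{O(\log D)}$ such that, for all $m\ge1$ and $k\ge k^*(D)$, a uniform $(m,D)$-design of size $k$ exists if and only if $\gcd(m,L_D)$ divides $k$.*

**Proof (sketch):** By König's theorem, it suffices to split $k$ copies of $I$ into $m$ rows with equal moment vectors. We set aside a reserve, split the rest almost evenly, and use the reserve to cancel the errors. This follows the general absorption strategy of Rödl et al. (2006).

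Our reserve consists of *bundles*, which are multisets with one common moment vector. A row can choose its bundles without changing its moments. It therefore chooses bundles containing the points that it needs to trade with its neighbors. The statements below make this precise, and Appendix B proves them. ■

Let $m\ge D\ge4$. We measure errors in the norm
$$\|v\|=\min\{\|\nu\|_1:\nu\in\mathbb R^I,\ \Gamma\nu=v\}.$$
The integer $Q\ge D$, with $Q=D^{O(\log D)}$, is fixed in (2) below.

**Lemma 7 (Bundles)** *For $0<\varepsilon\le1/2$ there are multisets $A_t$ on $I$, indexed by $t\in I$, such that:*

1. *all $A_t$ have the same moment vector;*
2. *$t\in A_t$ for all but at most $\varepsilon m$ indices;*
3. *every point has multiplicity at most $(Q/\varepsilon)^{O(1)}$ in $\sum_tA_t$.*

**Lemma 8 (Signed representations)** *There is an integer $H=D^{O(1)}$ with the following property. For every $v\in\mathbb Z^D$ and every $F\subseteq I$ with $|F|\le m/H$, some integer vector $\nu$, supported on at most $H$ points of $I\setminus F$, satisfies*
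$$\Gamma\nu=v,\qquad\|\nu\|_1\le2\|v\|+H2^D.$$

The next two statements use layers $0,\dots,\Lambda$, where layer $\ell$ has weight $2^\ell$. Uniform designs need only $\Lambda=0$.

**Lemma 9 (Reserve)** *There is an absolute constant $C$ such that the following holds for every integer $\Lambda\ge0$ and every $R\ge1$. There is a multiset $\rho$ on $I$, with $\Gamma\rho/m\in\mathbb Z^D$ and all multiplicities at most $Q^C(R+2^{D-\Lambda})$, that has the property below.*

*Let $E_0,\dots,E_m\in\mathbb Z^D$ have zeroth coordinate $0$ and norm at most $2^\Lambda R$, with $E_0=E_m=0$. Then for each $0\le\ell\le\Lambda$ there is a partition $\rho=\sum_{i=1}^m\rho_{\ell,i}$ into multisets of equal size, such that*
$$\sum_{\ell=0}^\Lambda2^\ell\big(\Gamma\rho_{\ell,i}-\Gamma\rho/m\big)=E_{i-1}-E_i\qquad(i\in[m]).$$

**Proposition 10 (Layered designs)** *Let $k_0,\dots,k_\Lambda\ge Q^C(4D+2^{D-\Lambda})$ be integers, and let $W=\sum_\ell2^\ell k_\ell$. If $W\mu\in\mathbb Z^D$, there is an $(m,D)$-design consisting, for each $\ell$, of $k_\ell$ permutations with coefficient $2^\ell/W$.*

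The exponential factor in Theorem 6 is necessary.

**Proposition 11 (Lower bound on the threshold)** *Let $D\ge4$. For every odd $k<2^{D-1}-1$ there are infinitely many $m$ coprime to $L_D$ that admit no uniform $(m,D)$-design of size $k$.*

## 5. Decomposing into Few Extreme Points

### 5.1. Equal Coefficients

The prime number theorem gives $L_D=e^{(1+o(1))D}$. Since $e>2$, the number $L_D$ eventually exceeds the threshold of Theorem 6, and we obtain an exact answer.

**Theorem 12 (Optimal symmetry number)** *There are absolute constants $C'$ and $D_0$ such that:*

*(a) For all $n\ge1$ and $D\ge2$,*
$$\tfrac12\min\{n,L_D\}\le U(n,D)\le C'\min\{n,L_D\}.$$
*If $n$ divides $L_D$, then $U(n,D)=n$, so circular symmetry is optimal.*

*(b) If $D\ge D_0$, every face center of every member of $\mathcal P(n,D)$ is the average of a list of $L_D$ extreme points of its face. Moreover, $U(n,D)=L_D$ for all $n\ge L_D$.*

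**Remark 1 (Distinct permutations)** Take a uniform design of size $k\ge4$. If $m\le2k$, cyclic shifts give at most $2k$ distinct permutations. Otherwise, fix $k$ disjoint transpositions, and let $\tau_A$ be the product of those indexed by $A\subseteq[k]$. Replace each $\pi_j$ by a pair $\pi_j\tau_A,\ \pi_j\tau_{[k]\setminus A}$.

The values of this pair at $i$ are $\pi_j(i)$ and $\pi_j(\tau_{[k]}(i))$, whatever $A$ is. So the result is a design. For each $j$ there are $2^{k-1}>2(k-1)$ disjoint pairs to choose from, and a greedy choice makes all $2k$ permutations distinct.

**Remark 2 (Arbitrary weights $\mathbf w$)** Theorem 12 does not extend to arbitrary weights. Take positive, algebraically independent $w_i$ and $f(S)=-(\sum_{j\in S}w_j)^3$. Then $e_i^\sigma=-(3X^2+3Xw_i+w_i^2)$, where $X$ is the total weight preceding $i$.

Suppose a list averages to the center of the polytope. Comparing coefficients shows that the indicators $b_j$ of "$j$ precedes $i$" have averages $\mathbb Eb_j=1/2$ and $\mathbb Eb_jb_l=1/3$ for $j\ne l$. Their Gram matrix is nonsingular, so the list has length at least $n-1$. This is the rank argument for restricted min-wise independence (Itoh et al., 2003).

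### 5.2. Unequal Coefficients

The exponential cost comes from insisting on equal coefficients.

**Theorem 13 (Support of a face center)** *For all $n\ge1$ and $D\ge2$,*
$$\Big(\frac1n+\frac{\pi^2}{D^2}\Big)^{-1}\le V(n,D)\le D^{O(\log D)}.$$

### 5.3. Integer Points in the Interior

Call a polynomial $g$ with $g(0)=0$ *primitive* if it is integer-valued and the numbers $a(t)-a(0)$, $t\in\mathbb Z$, have greatest common divisor $1$. Any rational $g$ of degree at least two with $g(0)=0$ becomes primitive after positive scaling and addition of a linear term. These operations only scale and translate the polytope.

**Theorem 14 (Bounded support for integer points)** *For every primitive $g$ there is $K_g$ such that the following holds. Let $n\ge\max\{4,\deg g\}$, and suppose that $a$ is nonincreasing on $\{0,\dots,n-1\}$. Let $B$ be the associated polytope and $\mathbf c$ its center. If $k\ge K_g$ is an integer and*
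$$\mathbf x\in\mathbf c+(1-K_g/k)(B-\mathbf c),\qquad k\mathbf x\in\mathbb Z^n,$$
*then $\mathbf x$ is the average of a list of $k$ extreme points of $B$.*

In particular, for $0<\theta\le1$, every integer point of $\mathbf c+(1-\theta)(B-\mathbf c)$ is an average of $\lceil K_g/\theta\rceil$ extreme points. Almost every real point of $B$ needs $n$ extreme points, by dimension.

## 6. Conclusion and Future Works

Bounded symmetry, previously obtained from reversal in the quadratic case, holds for cardinality-based functions of every fixed degree. For large degree and $n\ge L_D$, its exact cost is set by a divisibility obstruction.

**Future Works.** We have not computed $D_0$, and the exact answer in small degree is open. The first case is whether six permutations always suffice for cubics. It would also be useful to decide whether $V(n,D)=O(D^2)$, and to construct the designs in nearly linear time.

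## References

S. N. Bernstein. Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS*, 14, 1937.

E. Bolker, C. Offner, R. Richman, and C. Zara. The Prouhet–Tarry–Escott problem and generalized Thue–Morse sequences. *Journal of Combinatorics*, 7(1), 2016.

D. W. Boyd. On a problem of Byrnes concerning polynomials with restricted coefficients. *Mathematics of Computation*, 66, 1997.

R. A. Bradley and C.-M. Yeh. Trend-free block designs: theory. *Annals of Statistics*, 8, 1980.

A. Broder, M. Charikar, A. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60, 2000.

H. Derksen, C. Eggermont, and A. van den Essen. Multimagic squares. *American Mathematical Monthly*, 114, 2007.

D. Flores. A circle method approach to $K$-multimagic squares. arXiv:2406.08161, 2024.

V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

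R. Hoeksma, B. Manthey, and M. Uetz. Decomposition algorithm for the single machine scheduling polytope. In *ISCO*, 2014.

T. Itoh, Y. Takei, and J. Tarui. On the sample size of $k$-restricted min-wise independent permutations and other $k$-wise distributions. In *STOC*, 2003.

A. M. Marr and W. D. Wallis. *Magic Graphs*. Birkhäuser, second edition, 2013.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15, 2006.

A. Saha. Polytime decomposition of generalized submodular base polytopes with efficient sampling. In *ACML*, PMLR 129, 2020.

A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

R. S. Steiner. Effective Vinogradov's mean value theorem via efficient boxing. *Journal of Number Theory*, 2019. arXiv:1603.02536.

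D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano. Online prediction under submodular constraints. In *ALT*, 2012.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

# Supplementary

## Appendix A. Supplement to Section 3

**Proof of Lemma 4.** Apply Definition 3 to $\phi(t)=a(n'+t)$, which has degree less than $D$, and use (1). ■

**Proof of Lemma 5.** For $1\le r\le D$,
$$\mu_{r-1}=\frac1m\binom mr=\frac1r\binom{m-1}{r-1}.$$
So every denominator divides both $m$ and $L_D$.

Now let $q\le D$ be a power of a prime $p$, with $q\mid m$. For $0<j<q$, the integers $m-j$ and $j$ have the same $p$-adic valuation. Hence $\binom{m-1}{q-1}=\prod_{j<q}(m-j)/j$ is coprime to $p$, and $\mu_{q-1}$ has denominator $q$. These prime powers have least common multiple $\gcd(m,L_D)$. ■

## Appendix B. Supplement to Section 4

Let $X_1,X_2,\dots$ be independent and uniform on $I$. Put
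$$Y_s=\Gamma(z^{X_1}+\dots+z^{X_s}),\qquad M_s=\max_y\Pr[Y_s=y],\qquad\Delta=D(D-1)/2.$$
The sequence $M_s$ is nonincreasing.

Take $d=D-1$ and $s_0=3d^2$. Two $s_0$-tuples have equal moment vectors exactly when their power sums agree through degree $d$, and this condition is invariant under translation. By Cauchy–Schwarz and Steiner's theorem,
$$M_{2s_0}\le\sum_y\Pr[Y_{s_0}=y]^2\le\max\{C_d,\,s_0^{10\Delta}\}\,m^{-\Delta}.$$
The second term in the maximum makes the bound trivially true when $m<s_0^{10}$. We may therefore fix an integer $Q\ge D$, depending only on $D$ and of size $D^{O(\log D)}$, such that
$$M_Q\le e^Qm^{-\Delta}\qquad\text{for all }m.\tag{2}$$

**Proof of Lemma 7.** Coordinate $0$ of $Y_s$ is fixed, and coordinate $r\ge1$ takes at most $sm^r$ values. Thus $M_s\ge s^{-D}m^{-\Delta}$.

Suppose $M_s<(1-\varepsilon/2)M_{s-1}$ for all $Q<s\le Q+T$. Then (2) gives $e^{\varepsilon T/2}\le e^Q(Q+T)^D$, which fails for $T=\lceil(10Q/\varepsilon)^2\rceil$. So some $s\le Q+T$ satisfies $M_s\ge(1-\varepsilon/2)M_{s-1}$.

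Fix this $s$ and a most likely value $y$ of $Y_s$. For all $j\le s$ and $t\in I$,
$$\Pr[X_j=t\mid Y_s=y]\le\frac{M_{s-1}}{mM_s}\le\frac1{(1-\varepsilon/2)m}\le\frac2m.\tag{3}$$
For the rest of this proof, condition on $Y_s=y$.

We choose the bundles one at a time, each as an outcome $z^{X_1}+\dots+z^{X_s}$. Call a point *heavy* if it has already been used at least $8s^2/\varepsilon$ times. At most $sm$ points are used in total, so at most $\varepsilon m/(8s)$ are heavy. By (3), an outcome contains a heavy point with probability at most $\varepsilon/4$.

Let $N$ be the set of indices that have no bundle yet. While $|N|>\varepsilon m$, (3) gives
$$\Pr[X_1\in N]\ge1-\frac{1-\varepsilon}{1-\varepsilon/2}\ge\frac\varepsilon2.$$
Hence some outcome has $X_1\in N$ and no heavy point. Take it as $A_{X_1}$.

Once $|N|\le\varepsilon m$, give each remaining index in turn any outcome without a heavy point. Every bundle has moment vector $y$, and every point is used at most $8s^2/\varepsilon+s$ times. ■

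**Proof of Lemma 8.** Let $h$ be the largest power of two not exceeding $\max\{1,(m-1)/(4D^2)\}$. Then $Dh\le m\le8D^2h$. Put
$$J=\min\{\log_2h,\ \lceil D\log_2(16D^2)\rceil\},\qquad h_j=h/2^j,$$
$$Z=\{0,h,\dots,8D^2h\}\cup\bigcup_{j=1}^J\{0,h_j,\dots,(2D-2)h_j\}.$$
Both $J$ and $|Z|$ are bounded by polynomials in $D$. We take $H$ to be a sufficiently large fixed power of $D$, which gives the following fact.

$(*)$ *Every set of at most $\max\{|Z|,2D^3\}$ integers has a translate by some $x\in\{0,\dots,h-1\}$ that misses $F$.*

Indeed, each member of the set excludes at most $|F|\le8D^2h/H$ values of $x$.

*Step 1: a real solution on a grid.* Choose $x$ by $(*)$ so that $x+Z$ misses $F$, and let $Z_0=(x+h\mathbb Z)\cap I$. Every polynomial $\phi$ of degree less than $D$ satisfies
$$\max_I|\phi|\le2\max_{Z_0}|\phi|.$$
This is trivial if $h=1$. Otherwise, Markov's inequality gives $|\phi'|\le\max_{[0,m-1]}|\phi|/(2h)$ on $[0,m-1]$, and every point of that interval is within $h$ of $Z_0$.

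By linear programming duality, the least $\ell_1$-norm of a solution of $\Gamma\nu=v$ supported on $Z_0$ equals
$$\max\Big\{\langle\alpha,v\rangle:\ \Big|\sum_r\alpha_r\binom tr\Big|\le1\text{ for all }t\in Z_0\Big\}.$$
The same formula with $I$ in place of $Z_0$ gives $\|v\|$. So there is a real solution $\nu$ on $Z_0$ with $\|\nu\|_1\le2\|v\|$.

*Step 2: moving the fractional parts together.* We run stages $j=0,\dots,J$. Stage $j$ visits points $x+ih_j$ with $i\ge D$ in decreasing order. It visits those in $Z_0$ if $j=0$, and those with $i\le2D-2$ otherwise. At each point we make the coefficient an integer by adding
$$\theta\,z^{x+(i-D)h_j}(z^{h_j}-1)^D,\qquad|\theta|\le\tfrac12.$$
This preserves $\Gamma\nu$, changes no higher coefficient, and increases $\|\nu\|_1$ by at most $2^{D-1}$. The support stays in $(x+Z)\cap I$. There are at most $8D^2+DJ$ such operations.

By induction, after stage $j$ all nonintegral coefficients lie at points $x+ih_j$ with $0\le i<D$. The coefficients sum to the integer $v_0$. So at the end we can write $\nu=\nu'+\delta$, with $\nu'$ integral and
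$$\delta=\sum_{i=1}^{D-1}\theta_i(z^{x+ih_J}-z^x),\qquad|\theta_i|\le\tfrac12.$$
The residual $u=v-\Gamma\nu'=\Gamma\delta$ is integral, and $u_0=0$.

Suppose $h_J=1$. Then $z^{-x}\delta$ is a polynomial of degree less than $D$. Its Taylor coefficients at $1$ are integers, because $z^{-x}$ has an integral Taylor series there. Hence $\delta$ and $\nu$ are integral, and $\nu$ is the required vector.

Otherwise $2^{-J}\le\eta:=(16D^2)^{-D}$ and $D^2h\le m$. Since $\binom{t+1}r-\binom tr\le m^{r-1}$ for $t\in I$,
$$|u_r|\le D^2h_Jm^{r-1}\le\eta m^r\qquad(1\le r<D).$$

*Step 3: removing the residual one degree at a time.* For $r=1,\dots,D-1$, assume that $u_0=\dots=u_{r-1}=0$ and that $|u_l|\le2^{r-1}\eta m^l$ for all $l$. Since $m\le8D^2h$, we have $|u_r|<h^r$. Write $|u_r|=\sum_{e=0}^{r-1}\tau_eh^e$ in base $h$, and put
$$\Psi=z^{x'}\sum_{e=0}^{r-1}(z^{\tau_e}-1)(z^h-1)^e(z-1)^{r-1-e}.$$
This polynomial has at most $2D^3$ terms, so by $(*)$ we may choose $0\le x'<h$ so that its support misses $F$. Its degree is less than $Dh\le m$, and $\|\Psi\|_1\le r2^r$.

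The quotient $\Psi/(z-1)^r$ has nonnegative coefficients summing to $|u_r|$. Therefore coordinate $l$ of $\Gamma\Psi$ is zero for $l<r$, equals $|u_r|$ for $l=r$, and lies in $[0,|u_r|m^{l-r}]$ for $l>r$. Adding $\operatorname{sgn}(u_r)\Psi$ to $\nu'$ thus establishes the assumption for $r+1$.

At the end $\Gamma\nu'=v$. The support of $\nu'$ has at most $|Z|+2D^4\le H$ points, and
$$\|\nu'\|_1\le2\|v\|+(8D^2+DJ)2^{D-1}+D+D^22^D\le2\|v\|+H2^D.\qquad■$$

**Proof of Lemma 9.** Apply Lemma 7 with $\varepsilon=1/(2H)$. Let $y$ be the common moment vector, and let $F_0=\{t:t\notin A_t\}$. Put
$$b=\lceil4H(R+2^{D-\Lambda})\rceil,\qquad q=2H^2b,\qquad\rho=q\sum_{t\in I}A_t.$$
Then $\Gamma\rho/m=qy$ is integral, and the multiplicity bound holds for a suitable absolute $C$.

*Representing the errors.* Given the $E_i$, use Lemma 8 to choose $\nu_1,\dots,\nu_{m-1}$ in turn, with $\Gamma\nu_i=E_i$. At each step, forbid $F_0$ and all points that already lie in $2H^2$ earlier supports. Each of these two sets has at most $m/(2H)$ points, so the lemma applies. Every point ends up in at most $2H^2$ supports. Put $\nu_0=\nu_m=0$.

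*Splitting into layers.* The coefficients of $\nu_i$ sum to zero. If $\nu_i\ne0$, fix $t_0$ in its support and write $\nu_i=\sum_{t\ne t_0}(\nu_i)_t(z^t-z^{t_0})$. Expand each $|(\nu_i)_t|$ in binary, with digits $0$ or $1$ below position $\Lambda$ and an unrestricted digit in position $\Lambda$. This gives
$$\nu_i=\sum_{\ell=0}^\Lambda2^\ell\nu_{\ell,i}.$$
If $\nu_i=0$, take every $\nu_{\ell,i}=0$.

Each $\nu_{\ell,i}$ is integral, has coefficient sum zero, and is supported within the support of $\nu_i$. Its $\ell_1$-norm is at most $2H$ if $\ell<\Lambda$, and at most $2^{1-\Lambda}\|\nu_i\|_1\le4R+2H2^{D-\Lambda}$ if $\ell=\Lambda$. Both bounds are at most $b$.

*Dealing the bundles.* Fix $\ell$, and write $\nu^+$ and $\nu^-$ for positive and negative parts. Give row $i$ one copy of $A_t$ for each occurrence of $t$ in $\nu_{\ell,i}^++\nu_{\ell,i-1}^-$. Each row receives at most $b\le q$ bundles, and each $A_t$ is requested at most $2H^2b=q$ times. We can therefore deal the remaining copies so that every row holds exactly $q$ bundles.

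Let $\Theta_i$ be the sum of the bundles in row $i$. Since the supports avoid $F_0$, the multiset $\Theta_i$ contains $\nu_{\ell,i}^++\nu_{\ell,i-1}^-$. Hence
$$\rho_{\ell,i}=\Theta_i-\nu_{\ell,i}+\nu_{\ell,i-1}$$
is a multiset. These multisets have equal size and sum to $\rho$. Their moment vectors are $qy-\Gamma\nu_{\ell,i}+\Gamma\nu_{\ell,i-1}$. Multiplying by $2^\ell$ and summing over $\ell$ gives the claim. ■

**Proof of Proposition 10.** Take $\rho$ from Lemma 9 with $R=4D$. For each $\ell$, the difference $k_\ell I-\rho$ is a multiset whose size is divisible by $m$.

Each point $t$ of this multiset has $\|\Gamma z^t\|\le1$. After subtracting their mean, these vectors have norm at most $2$ and sum zero. Order them by the Steinitz lemma, and cut the order into consecutive groups $G_{\ell,1},\dots,G_{\ell,m}$ of equal size. Define
$$E_i=\sum_{\ell=0}^\Lambda2^\ell\sum_{j\le i}\big(\Gamma G_{\ell,j}-k_\ell\mu+\Gamma\rho/m\big).$$
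Each inner sum is a partial sum in the Steinitz order, so $\|E_i\|\le2^\Lambda\cdot4D$. The vector $E_i$ is integral because $W\mu$ and $\Gamma\rho/m$ are. Its zeroth coordinate vanishes, and $E_0=E_m=0$.

Apply Lemma 9 and put $T_{\ell,i}=G_{\ell,i}+\rho_{\ell,i}$. Then
$$|T_{\ell,i}|=k_\ell,\qquad\sum_iT_{\ell,i}=k_\ell I,\qquad\sum_\ell2^\ell\,\Gamma T_{\ell,i}=W\mu.$$
For fixed $\ell$, join each row $i$ to the points of $T_{\ell,i}$, with multiplicity. This bipartite multigraph is $k_\ell$-regular, so it splits into $k_\ell$ permutations. The last identity says that all these permutations, with coefficients $2^\ell/W$, form a design. ■

**Proof of Theorem 6.** Necessity is Lemma 5. For sufficiency, put $k^*(D)=Q^C(4D+2^D)$. If $m\ge D$, use Lemma 5 and Proposition 10 with $\Lambda=0$. If $m<D$, then $m=\gcd(m,L_D)$ divides $k$, and we repeat the cyclic shifts $k/m$ times. ■

**Proof of Proposition 11.** We evaluate at a root of unity, as in work on Prouhet partitions (Boyd, 1997). By the Chinese remainder theorem, infinitely many $m$ are congruent to $1$ modulo every odd prime up to $D$ and satisfy
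$$m(2^{D-1}-1)\equiv k\pmod{2^D}.$$
Such an $m$ is odd, hence coprime to $L_D$.

Suppose $T$ is a row of a uniform design of size $k$. Then $\Gamma(mT-kI)=0$, so $(z-1)^D$ divides $mT-kI$ in $\mathbb Z[z]$. At $z=-1$ we have $I(-1)=1$, and so $mT(-1)\equiv k\pmod{2^D}$. Hence $T(-1)\equiv2^{D-1}-1\pmod{2^D}$. This contradicts $|T(-1)|\le k<2^{D-1}-1$. ■

## Appendix C. Supplement to Section 5

**Proof of Theorem 12.** *Upper bounds.* Since $L_D=e^{(1+o(1))D}$, there is $D_0\ge4$ such that $L_D\ge k^*(D)$ for all $D\ge D_0$. For these $D$, Theorem 6 gives a uniform design of size $L_D$ for every block size. Let $\sigma_j$ order every block by the $j$-th permutation of its design. By Lemma 4, the $L_D$ points $\mathbf e^{\sigma_j}$ average to $\mathbf c^P$.

For $D<D_0$ we have $U(n,D)\le U(n,D_0)\le L_{D_0}$, an absolute constant. Cyclic shifts always give $U(n,D)\le n$.

*Lower bounds.* We show that $U(n,D)\ge m$ for every divisor $m\le n$ of $L_D$. The argument is analogous to the divisibility bound for min-wise independent families (Broder et al., 2000). Let
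$$g(t)=\sum_q\binom tq-Nm\binom t2,$$
where $q$ ranges over the maximal prime powers dividing $m$. Each such $q$ is at most $D$. For a large integer $N$, this $g$ defines a member of $\mathcal P(n,D)$ with integral extreme points.

Take $P$ with a first block of size $m$. By (1), the center's coordinates on that block equal
$$\frac{g(m)}m=\sum_q\frac1m\binom mq-N\binom m2.$$
By Lemma 5 this number has denominator exactly $m$. So the length of any list of integers with this average is divisible by $m$. Taking $m=L_D$ proves (b), and taking $m=n$ proves the last claim of (a).

It remains to show that $L_D$ has a divisor in $[x/2,x]$ for every real $x\in[1,L_D]$. We use induction from $L_1=1$. The ratio $p=L_D/L_{D-1}$ is an integer with $p\le D\le2L_{D-1}$. If $x\le2L_{D-1}$, a divisor of $L_{D-1}$ works. Otherwise, apply the induction hypothesis to $x/p$ and multiply the divisor by $p$. ■

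**Proof of Theorem 13.** *Upper bound.* We may assume $D\ge4$. Let $\Lambda=D^2$, so that $L_D\le D!<2^\Lambda$. Put $\kappa=\lceil Q^C(4D+1)\rceil$. Let $\beta_0,\dots,\beta_\Lambda$ be the binary digits of the least nonnegative residue of $-\kappa(2^{\Lambda+1}-1)$ modulo $L_D$, and set $k_\ell=\kappa+\beta_\ell$.

Then $L_D$ divides $W=\sum_\ell2^\ell k_\ell$. So Proposition 10 gives designs for all $m\ge D$ with one common list of coefficients, of length at most $(D^2+1)(\kappa+1)$. For $m<D$ we use cyclic shifts.

For each block, divide $[0,1)$ into consecutive intervals whose lengths are the coefficients of its design. Draw one uniform $\omega\in[0,1)$, and order each block by the permutation whose interval contains $\omega$. By Lemma 4, the resulting extreme point has mean $\mathbf c^P$. All blocks of size at least $D$ share their breakpoints, and smaller blocks add at most $D^2$ more. Hence the support has size $D^{O(\log D)}$.

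*Lower bound.* We adapt the endpoint argument of Bernstein (1937) for quadrature formulas. Let $N=\lfloor D/2\rfloor$, and let $\xi_1<\dots<\xi_N$ be the Gauss–Legendre nodes on $[0,1]$. Bruns' inequality (Szegő, 1975, Thm. 6.21.2) gives
$$\xi_1\le\sin^2\frac\pi{2N+1}\le\frac{\pi^2}{D^2}.$$
Let $\psi(u)$ be proportional to $\prod_{j\ge2}(u-\xi_j)^2$, with $\int_0^1\psi=1$. Gauss quadrature is exact through degree $2N-1$, so $\int_0^1u\psi(u)\,du=\xi_1$.

The polynomial $A(u)=\int_u^1\psi$ has degree less than $D$. It decreases from $1$ to $0$ on $[0,1]$, and its integral there is $\xi_1$. So $a(t)=A(t/n)$ defines a member of $\mathcal P(n,D)$, and each coordinate of its center is at most $1/n+\xi_1$.

Every extreme point is nonnegative and has a coordinate equal to $1$. Its coefficient in any decomposition of the center is therefore at most $1/n+\pi^2/D^2$. ■

**Proof of Theorem 14.** Let $D=\max\{4,\deg g\}$ and $m=n$. Write $a(t)=\sum_{r<D}\alpha_r\binom tr$, so that $\langle\alpha,\Gamma\nu\rangle=\sum_t\nu_ta(t)$. Primitivity gives $\alpha\in\mathbb Z^D$ and $\gcd(\alpha_1,\dots,\alpha_{D-1})=1$. Put $\Omega=a(0)-a(n-1)$. This is positive, since $a$ is nonconstant, has degree less than $n$, and is nonincreasing on $I$.

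*Lifting integers to moment vectors.* We claim that there is $R\ge1$, depending only on $g$, with the following property. Every integer $e$ with $|e|\le\Omega$ equals $\langle\alpha,E\rangle$ for some $E\in\mathbb Z^D$ with zeroth coordinate $0$ and $\|E\|\le R$.

The vector $v=(e/\Omega)\Gamma(1-z^{n-1})$ has norm at most $2$ and satisfies $\langle\alpha,v\rangle=e$. Round it to a nearest integer vector $v'$. Fix $\beta\in\mathbb Z^D$ with $\beta_0=0$ and $\langle\alpha,\beta\rangle=1$, and put
$$E=v'+\langle\alpha,v-v'\rangle\beta.$$
This vector is integral, and the coordinates of $E-v$ are bounded in terms of $g$. The $r$-th unit vector is $\Gamma((z-1)^r)$ and has norm at most $2^r$. The claim follows.

*An approximate solution.* Take $\rho$ from Lemma 9 with this $R$ and $\Lambda=0$. Put $K=K_g=\lceil Q^C(R+2^D)\rceil$, and let $\lambda=\langle\alpha,\Gamma\rho/n\rangle$, which is an integer.

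By hypothesis, $k\mathbf x=(k-K)\mathbf x'+K\mathbf c$ for some $\mathbf x'\in B$. Write $x'_i=\sum_tM_{it}a(t)$ with $M$ doubly stochastic, and set
$$N_{it}=(k-K)M_{it}+(K-\rho_t)/n\ \ge0.$$
The matrix $N$ has integer row sums $k-|\rho|/n$ and integer column sums $k-\rho_t$. Also $\sum_tN_{it}a(t)=kx_i-\lambda$.

The single entries and row prefixes form one laminar family, and the columns form another. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Ch. 41). So there is an integer matrix $N'$ in which every entry, row prefix sum and column sum is the floor or ceiling of the corresponding quantity for $N$. In particular $N'\ge0$, and it has the same row and column sums as $N$.

*Correction.* The errors $e_i=\sum_t(N'_{it}-N_{it})a(t)$ are integers with sum zero. Summation by parts gives $|e_i|\le\Omega$. By the Steinitz lemma in dimension one, we may relabel the rows so that $|e_1+\dots+e_i|\le\Omega$ for all $i$.

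Lift these partial sums to vectors $E_i$, with $E_0=E_n=0$. Lemma 9 splits $\rho$ into parts $\rho_{0,i}$ of equal size with $\langle\alpha,\Gamma\rho_{0,i}\rangle=\lambda-e_i$. Add $\rho_{0,i}$ to row $i$ of $N'$.

The result is a nonnegative integer matrix with all row and column sums $k$, whose $i$-th row has inner product $kx_i$ with $(a(t))_{t\in I}$. König's theorem splits it into $k$ permutation matrices. The corresponding extreme points average to $\mathbf x$. ■
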